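# The Sharp Influence Threshold for Transfer Learning on the Boolean Hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalavasis, Zadik and Zampetakis (2024) showed that the error of a degree-$d$ polynomial estimator on $\{-1,1\}^n$ transfers from a seen set of mass $\alpha$ to the whole cube, provided the error has maximum influence $\tau\le(\alpha/Cd)^{8d}$. We determine how far this result can be improved. Transfer can fail completely when $\alpha\lesssim 2^{d/2}\sqrt\tau$, and it always holds when $\alpha\ge C^d\sqrt\tau$. In the second regime the best transfer coefficient is $d^{\Theta(d)}\alpha^{-2d}$. Thus the critical influence is $2^{-\Theta(d)}\alpha^2$, and the exponent of $\alpha$ does not depend on the degree.

The main step is a Carbery–Wright inequality on the cube whose additive error has Berry–Esseen size. Every degree-$d$ polynomial of unit $L^2$ norm satisfies
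$$\Pr[|f|\le\varepsilon]\le Cd^2\varepsilon^{1/d}+C^d\sum_i\mathrm{Inf}_i(f)^{3/2}.$$
The invariance principle cannot give this, since its error can be of order $\tau^{1/(2d)}$. We use instead a planting argument and a weighted form of the recently proved Gotsman–Linial bound.

## 1. Introduction

Suppose a regressor $\hat f$ is fitted to a function $f^\star$ on samples from a source distribution $P$ and then evaluated under a target $Q$. In the Generalization on the Unseen setting of [ABLR23], $Q$ is uniform on $\{-1,1\}^n$ and $P=Q_S$ is $Q$ conditioned on a *seen* set $S$. The ratio $dQ/dP$ is infinite, so a change of measure gives no bound on the target error.

Kalavasis, Zadik and Zampetakis [KZZ24, Theorem 3.2] proved that low-degree polynomials transfer nonetheless. Let $f=\hat f-f^\star$ have degree $d$, unit variance and all influences at most $\tau$. Then
$$Q(S)\ge Cd\,\tau^{1/(8d)}\quad\Longrightarrow\quad \mathbb E_Q f^2\le d^{O(d)}\,Q(S)^{-2d}\;\mathbb E_P f^2. \tag{1.1}$$

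The function $1+x_1$ shows that some condition on the influences is needed. The one in (1.1) is severe, however. For a cubic in $n$ variables with equal influences, it asks the learner to see a fraction of order $n^{-1/24}$ of the cube. This leads to the following question.

> *How much of the cube must be seen for every degree-$d$ error with influences at most $\tau$ to transfer?*

### 1.1. Summary of Contributions

**The Threshold for Transfer.** For every fixed degree, we determine both the required mass and the transfer coefficient up to constant factors.

**Informal Theorem 1** (see Theorems 2.3 and 2.5). *Consider errors of degree $d$ with unit variance and influences at most $\tau$, and seen sets of mass at least $\alpha$, where $\alpha\le 1/16$.*

1. *If $\alpha\le 2^{d/2}\sqrt\tau/16$, the error can vanish on the whole seen set.*
2. *If $\alpha\ge C^d\sqrt\tau$, the best constant $\mathcal K$ in $\mathbb E_Qf^2\le \mathcal K\,\mathbb E_Pf^2$ is $d^{\Theta(d)}\alpha^{-2d}$.*

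So the conclusion of (1.1) has the optimal form, while the exponent $1/(8d)$ in its hypothesis can be raised to $1/2$ and no further. For the cubic above, $n^{-1/24}$ becomes $n^{-1/2}$. The lower bounds adapt known examples. Our main contribution is to prove that no example does essentially better.

**Anti-Concentration Below the Invariance Gap.** The positive half of Informal Theorem 1 comes from a small-ball inequality.

**Informal Theorem 2** (see Theorem 2.4). *If $f$ has degree $d$ and $\mathbb E_Qf^2=1$, then*
$$\Pr_Q[|f|\le\varepsilon]\le Cd^2\varepsilon^{1/d}+C^d\sum_{i}\mathrm{Inf}_i(f)^{3/2}.$$

For centered linear functions this follows from the Berry–Esseen theorem. In higher degree, the Boolean and Gaussian distribution functions of $f$ can differ by far more than the additive term (Remark 2.6).

The sum is at most $d\sqrt\tau$ and can be much smaller. For instance, at fixed degree a bounded number of coordinates may have influence of order $\alpha^{2/3}$ without preventing transfer from mass $\alpha$.

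**Techniques.** The sublevel set $\{|f|\le\varepsilon\}$ is a polynomial threshold set, so it is stable under flipping a sparse random set of coordinates. If it is large, then $f$ is small on a whole random subcube through most of its points. We contradict this by *planting*, among the free coordinates of the subcube, a set sampled according to the sizes of the derivatives of $f$. Small influences ensure that the free coordinates remain sparse.

The difficulty is that the derivatives of $f$ may be atypical on the sublevel set, which is a rare event. We measure how atypical they are by a weight with bounded total influence. We then prove a trace inequality, which says that the boundary of a threshold set cannot concentrate where such a weight is large. This is what avoids logarithmic losses.

### 1.2. Related Work

**Anti-Concentration and the Invariance Principle.** The proof of (1.1) combines the Carbery–Wright inequality [CW01] with the invariance principle [MOO10]. The best previous small-ball bound in terms of influences that we know comes from the same combination. It is $Cd\varepsilon^{1/d}+Cd\tau^{1/(4d+1)}$ [MNV16, Proposition 3.1].

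**The Polynomial Littlewood–Offord Problem.** Suppose $f$ has $r$ disjoint top-degree monomials with coefficients of size at least $\gamma$. Meka, Nguyen and Vu [MNV16], building on Kane [Kan14], proved $\Pr[|f|\le\gamma]\le r^{-1/2+o(1)}$ for fixed $d$. Kwan and Sauermann [KS25] obtained the optimal point probability for quadratics. Grebennikov [Gre26], presenting an argument found by GPT-6 Pro, gives the optimal bound $O_d(r^{-1/2})$ in all degrees.

These bounds concern the scale of a single top-degree coefficient. That scale can be arbitrarily small compared with $\|f\|_2$, whatever the value of $\tau$, so they do not yield a dimension-free transfer coefficient. We take from this line of work the idea of deriving anti-concentration from sensitivity bounds. Both of our lower-bound examples are variants of examples in [MNV16].

**Sensitivity of Threshold Functions.** The asymptotic Gotsman–Linial conjecture [GL94] was proved by OpenAI [Ope26]. This theorem and hypercontractivity are the only outside results our upper bound uses. We also adapt several known ideas:

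- Lemma 5.1 uses the random bucketing of [Per04, DRST14].
- Lemma 5.2 is in the spirit of the restriction lemma of [KKL17] and the local hyperconcentration theorem of [OST20].
- Lemma 5.3 is proved by tensorization, like reverse hypercontractivity [Bor82].
- Lemma 5.5 uses the planting trick of [AC08], as applied to spread measures in [MNSZ22].

### 1.3. Overview

Section 2 states the results formally, and Section 3 applies them to invariant models. Section 4 proves the lower bounds. Section 5 proves the small-ball and transfer inequalities.

## 2. The Limits of Transfer in the Boolean Domain

### 2.1. Notation & Definitions

Throughout, $d\ge1$, $Q$ is uniform on $\{-1,1\}^n$, and $x\sim Q$. The letter $C$ denotes an absolute constant that may change from line to line. For $u=\sum_U\hat u(U)\chi_U$, put
$$\mathrm{Inf}_i(u)=\sum_{U\ni i}\hat u(U)^2,\qquad \mathrm I(u)=\sum_i\mathrm{Inf}_i(u),\qquad \mathcal E(u)=\|u\|_2^2+\mathrm I(u),$$
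and let $\partial_Tu=\sum_{U\supseteq T}\hat u(U)\chi_{U\setminus T}$. For $f\ne0$, let
$$\Lambda(f)=\sum_i\big(\mathrm{Inf}_i(f)/\|f\|_2^2\big)^{3/2}.$$

For $B\subseteq[n]$, the point $x^B$ is $x$ with the coordinates in $B$ flipped. The *$B$-subcube* of $x$ is $\{x^V:V\subseteq B\}$, and $\mathsf{Av}_Bu(x)$ is the mean of $u$ over it.

A random set $B$ is *$\delta$-sparse* if $\Pr[i\in B]\le\delta$ for every $i$. It is *$\delta$-random* if it contains each $i$ independently with probability $\delta$. A *threshold set of degree $D$* is a set $\{x:p(x)\ge0\}$ with $\deg p\le D$.

We use hypercontractivity in two forms [O'D14, Chapter 9]. For $q\ge2$ and $0\le\rho\le1$,
$$\|u\|_q^2\le\sum_U(q-1)^{|U|}\hat u(U)^2,\qquad \sum_U\rho^{|U|}\hat u(U)^2\le\|u\|_{1+\rho}^2. \tag{2.1}$$

**Proposition 2.1** (Gotsman–Linial Bound [Ope26]). *Every threshold set $A\subseteq\{-1,1\}^n$ of degree $D\ge1$ satisfies*
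$$\sum_{i=1}^n\Pr\big[1_A(x)\ne1_A(x^{\{i\}})\big]\le8D\sqrt n.$$

This is stated in [Ope26] for $D\le n$, and it is trivial for $D>n$.

**Definition 2.2.** For $\alpha\in(0,1/2]$ and $\tau\in(0,1]$, the *optimal transfer coefficient* $\mathcal K_d(\alpha,\tau)$ is the supremum of $\mathbb E_Qf^2/\mathbb E_{Q_S}f^2$. The supremum is over all $n$, all $S$ with $Q(S)\ge\alpha$, and all $f$ of degree at most $d$ with $\mathrm{Var}f=1$ and $\max_i\mathrm{Inf}_i(f)\le\tau$.

### 2.2. Lower Bounds

**Theorem 2.3** (Limits of Transferability). *Let $\alpha\in(0,1/2]$ and $\tau\in(0,1]$.*

1. *If $\alpha\le\frac1{16}\min\{1,2^{d/2}\sqrt\tau\}$, then $\mathcal K_d(\alpha,\tau)=\infty$.*
2. *In all cases, $\mathcal K_d(\alpha,\tau)\ge\big(\frac{d}{4e}\big)^d\alpha^{-2d}$.*

### 2.3. Main Inequality

**Theorem 2.4** (Carbery–Wright on the Cube). *There is an absolute constant $C_0$ such that, for every nonzero $f:\{-1,1\}^n\to\mathbb R$ of degree at most $d$ and every $\varepsilon\ge0$,*
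$$\Pr\big[|f(x)|\le\varepsilon\|f\|_2\big]\le C_0d^2\varepsilon^{1/d}+C_0^d\,\Lambda(f).$$

The resulting transfer inequality applies to any source whose inverse density ratio $dP/dQ$ is suitably bounded.

**Theorem 2.5** (Sharp Transferability). *There is an absolute constant $C_1$ with the following property. Let $f\neq 0$ have degree at most $d$, and let $P$ satisfy $\|dP/dQ\|_\infty\le1/\alpha$. If $\alpha\ge C_1^d\Lambda(f)$, then*
$$\mathbb E_Qf^2\le(C_1d^2/\alpha)^{2d}\;\mathbb E_Pf^2.$$
*In particular, $\mathcal K_d(\alpha,\tau)\le(C_1d^2/\alpha)^{2d}$ whenever $\alpha\ge(2C_1)^d\sqrt\tau$.*

**Remark 2.6.** The dependence on $d$ in the invariance principle is known to be unavoidable [MOO10]. The following example shows that no bound on its gap could give Theorem 2.4.

Let $d$ be even and $\ell_n=n^{-1/2}\sum_{i=1}^nx_i$. Let $f_n$ be the multilinear form of $\ell_n^d+\sqrt\tau(1+x_0)$. For large $n$, it has variance at least $1$ and influences at most $\tau$. It is nonnegative on the cube.

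On Gaussian inputs, the invariance principle applied to the first summand shows that $f_n$ converges in law to $Z^d+\sqrt\tau(1+Z')$, with $Z,Z'$ independent standard Gaussians. This is negative when $Z'<-2$ and $|Z|<\tau^{1/(2d)}$. So the gap is $\Omega(\tau^{1/(2d)})$.

## 3. Application: Generalization on the Unseen for Invariant Models

The influences of $\hat f-f^\star$ usually depend on the training algorithm. Under symmetry they are small automatically. One example is the class of polynomials invariant under cyclic shifts.

**Corollary 3.1.** *Let $G$ be a transitive group of permutations of $[n]$, and let $\mathcal F$ be the space of $G$-invariant polynomials of degree at most $d$.*

1. *If $Q(S)\ge C^d/\sqrt n$, then all $\hat f,f^\star\in\mathcal F$ satisfy*
$$\mathbb E_Q(\hat f-f^\star)^2\le\big(C_1d^2/Q(S)\big)^{2d}\;\mathbb E_{Q_S}(\hat f-f^\star)^2.$$
2. *Two distinct members of $\mathcal F$ agree on a set of mass at least $1/(2\sqrt n)$.*

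*Proof.* The influences of $f=\hat f-f^\star$ are equal and sum to at most $d\|f\|_2^2$. Hence $f=0$ or $\Lambda(f)\le d^{3/2}/\sqrt n$, and Theorem 2.5 gives the first item.

For the second, $\sum_ix_i$ equals the constant $n\bmod 2$ on a set of mass $2^{-n}\binom n{\lfloor n/2\rfloor}\ge1/(2\sqrt n)$. ∎

The critical mass is therefore $\Theta_d(n^{-1/2})$ for every transitive symmetry group. Inequality (1.1) applies only from mass of order $n^{-1/(8d)}$.

## 4. Proofs for the Lower Bounds

*Proof of Theorem 2.3.* **Item 1.** Let $m$ be the least even integer with $m\ge1/\tau$, so that $m\le3/\tau$. Put $p=2^{1-d}$. On $md$ variables, define
$$\xi_j=x_{j,1}\prod_{k=2}^d\frac{1+x_{j,k}}2,\qquad f=\frac1{\sqrt{mp}}\sum_{j=1}^m\xi_j.$$
The $\xi_j$ are independent. Each takes the values $1$ and $-1$ with probability $p/2$ apiece, and is $0$ otherwise. So $f$ has degree $d$, unit variance and influences at most $1/m\le\tau$.

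By Fourier inversion,
$$\Pr[f=0]=\frac1{2\pi}\int_{-\pi}^{\pi}(1-p+p\cos\theta)^m\,d\theta.$$
The integrand is nonnegative because $m$ is even. For $|\theta|\le\theta_0:=\min\{1,(mp)^{-1/2}\}$, it is at least $1-mp\theta^2/2\ge1/2$. Since $mp\le6\cdot2^{-d}/\tau$ and $2\pi\sqrt6<16$,
$$\Pr[f=0]\ge\frac{\theta_0}{2\pi}\ge\frac1{16}\min\{1,2^{d/2}\sqrt\tau\}.$$
Taking $S=\{f=0\}$ proves the claim.

**Item 2.** Take $f=\ell_n^d$ and $S=\{|\ell_n|\le2\alpha\}$, where $\ell_n=n^{-1/2}\sum_ix_i$. By symmetry, $\mathrm{Inf}_i(f)\le(d/n)\mathrm{Var}f$. So for large $n$, a multiple of $f$ is admissible in Definition 2.2.

Let $Z$ be a standard Gaussian. As $n\to\infty$,
$$Q(S)\to\Pr[|Z|\le2\alpha]\ge2\alpha\Pr[|Z|\le1]>\alpha,\qquad \mathbb E_Qf^2\to(2d-1)!!\ge(d/e)^d.$$
On the other hand, $\mathbb E_{Q_S}f^2\le(2\alpha)^{2d}$. ∎

## 5. Proofs for the Main Inequality

### 5.1. A Trace Inequality for Threshold Sets

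**Lemma 5.1.** *Let $A$ be a threshold set of degree $D\ge1$, and let $w$ be any real function on the cube. If $B$ is $\delta$-sparse and independent of $x$, then*
$$\mathbb E\big[w(x)^2\,|1_A(x)-1_A(x^B)|\big]\le CD\sqrt\delta\;\mathcal E(w).$$

*Proof.* We may assume $0<\delta\le1$. Put $u=w1_A$. For all $x,y$,
$$u(x)-u(y)=w(x)\big(1_A(x)-1_A(y)\big)+1_A(y)\big(w(x)-w(y)\big). \tag{5.1}$$

*Step 1: if $n=2^k$, then $\mathrm I(u)\le CD\sqrt n\,\mathcal E(w)$.*

Let $s_i(x)=|1_A(x)-1_A(x^{\{i\}})|$. Let $J_\ell(i)$ be the dyadic interval of length $2^\ell$ that contains $i$. For each $i$,
$$w=(w-\mathsf{Av}_{\{i\}}w)+\sum_{\ell=0}^{k}v_{\ell,i},$$
where $v_{\ell,i}=\mathsf{Av}_{J_\ell(i)}w-\mathsf{Av}_{J_{\ell+1}(i)}w$ for $\ell<k$, and $v_{k,i}=\mathbb Ew$.

Fix a dyadic interval $J$ of length $2^\ell$. For all $i\in J$, the function $v_{\ell,i}$ is the same function $v$, and it does not depend on the coordinates in $J$. Applying Proposition 2.1 on each $J$-subcube gives
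$$\sum_{i\in J}\mathbb E[v^2s_i]\le8D2^{\ell/2}\|v\|_2^2.$$
If $\ell<k$ and $J'$ is the sibling of $J$, then $\|v\|_2^2\le\sum_{i\in J'}\mathrm{Inf}_i(w)$. If $\ell=k$, then $\|v\|_2^2\le\|w\|_2^2$. Summing over $J$ yields
$$\sum_i\mathbb E[v_{\ell,i}^2s_i]\le8D2^{\ell/2}\mathcal E(w).$$

Also $\sum_i\|w-\mathsf{Av}_{\{i\}}w\|_2^2=\mathrm I(w)$. By the triangle inequality,
$$\Big(\sum_i\mathbb E[w^2s_i]\Big)^{1/2}\le\sqrt{\mathrm I(w)}+\sqrt{8D\,\mathcal E(w)}\sum_{\ell=0}^k2^{\ell/4}\le C\sqrt{D\,\mathcal E(w)}\;n^{1/4}.$$
Finally, (5.1) gives $\mathrm I(u)\le\frac12\sum_i\mathbb E[w^2s_i]+2\,\mathrm I(w)$.

*Step 2: Fourier tails for general $n$.*

Let $N$ be a power of two with $2/\delta\le N<4/\delta$. Choose $z\in\{-1,1\}^n$ and $b:[n]\to[N]$ uniformly and independently. For a function $v$, define $\tilde v(\sigma)=v\big((z_i\sigma_{b(i)})_i\big)$ on $\{-1,1\}^N$.

Then $\mathbb E\|\tilde v\|_2^2=\|v\|_2^2$. A given bucket $b^{-1}(j)$ meets $U$ in an odd number of elements with probability $\frac12(1-(1-2/N)^{|U|})$. Therefore
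$$\mathbb E\,\mathrm I(\tilde v)=\sum_U\frac N2\Big(1-\big(1-\tfrac2N\big)^{|U|}\Big)\hat v(U)^2.$$
The multiplier lies between $\frac14\min\{|U|,N\}$ and $|U|$. In particular, $\mathbb E\,\mathcal E(\tilde w)\le\mathcal E(w)$.

The substitution turns $A$ into a threshold set of degree $D$. Applying Step 1 to $\tilde u$ and averaging gives
$$\sum_U\min\{1,\delta|U|\}\,\hat u(U)^2\le\delta\sum_U\min\{N,|U|\}\,\hat u(U)^2\le CD\sqrt\delta\;\mathcal E(w).$$

*Step 3: sparse flips.*

For every function $v$,
$$\mathbb E\big(v(x)-v(x^B)\big)^2\le4\sum_U\Pr[U\cap B\ne\emptyset]\,\hat v(U)^2\le4\sum_U\min\{1,\delta|U|\}\,\hat v(U)^2.$$
This is at most $CD\sqrt\delta\,\mathcal E(w)$ for $v=u$, and at most $4\delta\,\mathrm I(w)$ for $v=w$. Now apply (5.1) with $y=x^B$. ∎

### 5.2. From Small Values to Small Subcubes

In Sections 5.2 to 5.5, $f$ has degree at most $d$ and $\|f\|_2=1$. Fix $\varepsilon>0$ and let $S=\{f^2\le\varepsilon^2\}$. For $W\subseteq[n]$, define the unions of *light* and of *dense* $W$-subcubes:
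$$\mathcal L_W=\{\mathsf{Av}_W(f^2)\le2\varepsilon^2\},\qquad \mathcal D_W=\{\mathsf{Av}_W1_S\ge1/2\}.$$
Both $S$ and $\mathcal L_W$ are threshold sets of degree $2d$. By Markov's inequality, $Q(\mathcal D_W)\le2Q(S)$.

**Lemma 5.2.** *Let $W$ be $\delta$-random and independent of $x$, with $\delta\le1/2$. For every function $w$,*
$$\mathbb E\big[w(x)^2\,1\{x\in S\setminus(\mathcal L_W\cap\mathcal D_W)\}\big]\le Cd^2\sqrt\delta\;\mathcal E(w).$$

*Proof.* It suffices to treat $S\setminus\mathcal D_W$ and $\mathcal D_W\setminus\mathcal L_W$ separately.

Let $V$ be a uniform subset of $W$. If $x\in S\setminus\mathcal D_W$, then $x^V\notin S$ with conditional probability at least $1/2$. By Lemma 5.1, the first set contributes at most $Cd\sqrt\delta\,\mathcal E(w)$.

For the second set, let $m=10^4d^2$. Choose $b:W\to[m]$ uniformly and put $W_j=b^{-1}(j)$. Define polynomials of degree at most $2d$ by
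$$p_0=f^2,\qquad p_j(x)=\tfrac12\big(p_{j-1}(x)+p_{j-1}(x^{W_j})\big).$$
Let $F$ be the event $p_0(x)\le\varepsilon^2<p_m(x)$.

*The event $F$ is rare.* On $F$, some $j$ satisfies $p_{j-1}(x)\le\varepsilon^2<p_{j-1}(x^{W_j})$. Given $W_1,\dots,W_{j-1}$, the polynomial $p_{j-1}$ is fixed and $W_j$ is $(2\delta/m)$-sparse. Applying Lemma 5.1 for each $j$ gives
$$\mathbb E[w^21_F]\le m\cdot Cd\sqrt{\delta/m}\;\mathcal E(w)\le Cd^2\sqrt\delta\;\mathcal E(w). \tag{5.2}$$

*The event $F$ is likely on $\mathcal D_W\setminus\mathcal L_W$.* Condition on $W$ and on the coordinates of $x$ outside $W$. Let $h$ be the restriction of $f$ to this subcube, and let $\nu=\|h\|_2^2$. With $\sigma$ uniform in $\{-1,1\}^m$,
$$p_m(x)=\mathbb E_\sigma\,h\big((x_i\sigma_{b(i)})_{i\in W}\big)^2.$$
So $p_m(x)$ has conditional mean $\nu$.

For the second moment, take an independent copy $\sigma'$ and let $\rho=\langle\sigma,\sigma'\rangle/m$. Given $\sigma$ and $\sigma'$, the pairs $(x_i\sigma_{b(i)},x_i\sigma'_{b(i)})$ are independent pairs of uniform signs with correlation $\rho$. Using both parts of (2.1),
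$$\mathbb E\,p_m(x)^2=\mathbb E_\rho\sum_U\rho^{|U|}\widehat{h^2}(U)^2\le\mathbb E_\rho\|h\|_{2+2|\rho|}^4\le\nu^2\,\mathbb Ee^{4d|\rho|}.$$
We have $\mathbb E\rho^2=1/m$ and $\mathbb Ee^{8d|\rho|}\le2e^{32d^2/m}$. By $e^t\le1+te^t$ and Cauchy–Schwarz,
$$\mathbb Ee^{4d|\rho|}\le1+\frac{4d}{\sqrt m}\big(2e^{32d^2/m}\big)^{1/2}\le1+\frac1{16}.$$
By Chebyshev's inequality, $p_m(x)>\nu/2$ with conditional probability at least $3/4$.

If the subcube lies in $\mathcal D_W\setminus\mathcal L_W$, then $\nu/2>\varepsilon^2$, and $x\in S$ with conditional probability at least $1/2$. So $F$ has conditional probability at least $1/4$.

*Inserting the weight.* The function $\bar w=\mathsf{Av}_Ww$ is constant on $W$-subcubes. Hence
$$\mathbb E\big[\bar w^2\,1\{x\in\mathcal D_W\setminus\mathcal L_W\}\big]\le4\,\mathbb E[\bar w^21_F].$$
Moreover, $\mathbb E(w-\bar w)^2\le\delta\,\mathrm I(w)$. Using $w^2\le2\bar w^2+2(w-\bar w)^2$, and the same bound with $w$ and $\bar w$ exchanged, we obtain
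$$\mathbb E\big[w^2\,1\{x\in\mathcal D_W\setminus\mathcal L_W\}\big]\le16\,\mathbb E[w^21_F]+18\,\delta\,\mathrm I(w).$$
Together with (5.2), this proves the lemma. ∎

### 5.3. A Weight That Controls the Derivatives

For any function $h$ on the cube, define the vector of its scaled derivatives and the squared Euclidean length of that vector:
$$G_h(x)=\big(34^{|T|/2}\,\partial_Th(x)\big)_{T\subseteq[n]},\qquad g_h(x)=|G_h(x)|^2.$$
If $h\ne0$, a maximal monomial of $h$ shows that $g_h>0$ everywhere. The next lemma says that $g_h$ is rarely small. Write $\|v\|_{-16}=(\mathbb Ev^{-16})^{-1/16}$ for $v>0$, and set $\|0\|_{-16}=0$.

**Lemma 5.3.** *Every $h$ satisfies $\|g_h\|_{-16}\ge\|h\|_2^2$.*

*Proof.* We use induction on $n$. The cases $n=0$ and $h=0$ are clear.

Write $h=h_0+x_nh_1$ and fix $x'=(x_1,\dots,x_{n-1})$. Put $a=G_{h_0}(x')$ and $b=G_{h_1}(x')$. Then
$$g_h(x)=|a+x_nb|^2+34|b|^2=s(1+tx_n),$$
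where $s=|a|^2+35|b|^2$ and $t=2\langle a,b\rangle/s$. Here $|t|<1$ and $st^2\le4|b|^2$.

Taking norms in $x_n$ alone and using (2.1),
$$\|1+tx_n\|_{-16}=\frac{1-t^2}{\|1-tx_n\|_{16}}\ge\frac{1-t^2}{\sqrt{1+15t^2}}\ge1-\tfrac{17}2t^2.$$
So the norm of $g_h$ in $x_n$ is at least $s-34|b|^2=g_{h_0}(x')+g_{h_1}(x')$.

Now take the norm in $x'$. The reverse Minkowski inequality and the induction hypothesis give
$$\|g_h\|_{-16}\ge\|g_{h_0}\|_{-16}+\|g_{h_1}\|_{-16}\ge\|h_0\|_2^2+\|h_1\|_2^2=\|h\|_2^2.\qquad∎$$

From now on, $G=G_f$ and $g=g_f$. The mean $\bar g=\mathbb Eg=\sum_U35^{|U|}\hat f(U)^2$ lies in $[1,35^d]$.

Consider the sets $T$ with $\partial_Tf\ne0$, all of which have size at most $d$. On these sets, define a local and a global probability distribution:
$$\pi_x(T)=\frac{34^{|T|}(\partial_Tf(x))^2}{g(x)},\qquad \pi(T)=\frac{34^{|T|}\|\partial_Tf\|_2^2}{\bar g}.$$
Let $\kappa(x)=\sum_T\pi_x(T)^2/\pi(T)$. By Cauchy–Schwarz, $\kappa\ge1$. The influences of $f$ enter the proof through the bound
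$$\pi\{T:i\in T\}\le\sum_{U\ni i}\hat f(U)^2\sum_{T\subseteq U}34^{|T|}\le35^d\,\mathrm{Inf}_i(f). \tag{5.3}$$

**Lemma 5.4.** *There is a function $\omega\ge\max\{1,\kappa^2,g^{-2}\}$ with $\mathcal E(\omega)\le\Gamma^d$, where $\Gamma\ge2$ is an absolute constant.*

*Proof.* Let $u_T=\partial_Tf/\|\partial_Tf\|_2$ and $R=\bar g^2\sum_T\pi(T)u_T^4$, so that $\kappa=R/g^2$. Take
$$\omega=R^4+g^{-8}.$$
Then $\omega\ge2\kappa^2\ge1$, and $g^{-2}\le\omega^{1/4}\le\omega$. It remains to bound $\mathcal E$ for each summand.

By (2.1), $\|u_T\|_{32}\le31^{d/2}$, so $\|R\|_8\le(35\cdot31)^{2d}$. Since $R^4$ has degree at most $16d$,
$$\mathcal E(R^4)\le(1+16d)\|R\|_8^8\le C^d.$$

Let $v=g^{-8}=|G|^{-16}$. Lemma 5.3 gives $\|v\|_2^2\le1$. At every point,
$$\sum_i|G(x)-G(x^{\{i\}})|^2=4\sum_T\sum_{i\notin T}34^{|T|}\big(\partial_{T\cup\{i\}}f(x)\big)^2\le\frac{4d}{34}\,g(x).$$
By convexity of $t\mapsto t^{-16}$,
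$$v(x)-v(x^{\{i\}})\le16\,|G(x)|^{-17}\,|G(x)-G(x^{\{i\}})|.$$
Consequently,
$$\mathrm I(v)=\frac12\sum_i\mathbb E\big(v(x)-v(x^{\{i\}})\big)_+^2\le\frac{512\,d}{34}\,\mathbb Eg^{-16}\le16d.$$
The lemma follows from $\mathcal E(\omega)\le2\mathcal E(R^4)+2\mathcal E(v)$. ∎

### 5.4. Planting a Derivative

For $0<\delta<1$ and $B\subseteq[n]$, let
$$Z_B(x)=\sum_{U\subseteq B}(34/\delta)^{|U|}\big(\partial_Uf(x)\big)^2.$$
If $W$ is $\delta$-random, then $Z_W(x)$ has mean $g(x)$, but this mean may come from rare sets $W$. Adding one small random set corrects this.

**Lemma 5.5.** *Let $K\ge1$ and $0<\delta<1$. There is a random set $T$, whose law does not depend on $x$, with the following properties.*

1. *$|T|\le d$, and $T$ is $35^{3d}(8K\Lambda(f))^2$-sparse.*
2. *Call $W$ **good for $x$** if $\Pr_T\big[Z_{W\cup T}(x)\ge\frac1{4K}\big]\ge\frac1{8K}$. If $\omega(x)\le K^2$, then a $\delta$-random $W$ is good for $x$ with probability at least $1/2$.*

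*Proof.* Let $H=\{i:\mathrm{Inf}_i(f)^{1/2}>8K35^d\Lambda(f)\}$. By the definition of $\Lambda(f)$,
$$\sum_{i\in H}\mathrm{Inf}_i(f)\le\frac1{8K35^d}.$$
So by (5.3), a sample $T_0\sim\pi$ meets $H$ with probability at most $1/(8K)$. Set $T=T_0$ if $T_0\cap H=\emptyset$, and $T=\emptyset$ otherwise. Item 1 follows from (5.3).

For Item 2, fix $x$ with $\omega(x)\le K^2$. Then $\kappa(x)\le K$ and $g(x)\ge1/K$. Let $\mu$ be the law of $W$, and draw $T_1\sim\pi_x$ independently of $W$. For every $B$,
$$\Pr[W\cup T_1=B]=\mu(B)\sum_{U\subseteq B}\delta^{-|U|}\pi_x(U)=\mu(B)\,\frac{Z_B(x)}{g(x)}.$$
Summing over the sets $B$ with $Z_B(x)<g(x)/4$ shows that
$$\Pr\big[Z_{W\cup T_1}(x)<g(x)/4\big]\le1/4.$$

Let $\mathcal A_W=\{U:Z_{W\cup U}(x)\ge g(x)/4\}$. By Markov's inequality, $\pi_x(\mathcal A_W)\ge1/2$ with probability at least $1/2$ over $W$. For such $W$, Cauchy–Schwarz gives
$$\pi(\mathcal A_W)\ge\frac{\pi_x(\mathcal A_W)^2}{\kappa(x)}\ge\frac1{4K}.$$
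Passing from $T_0$ to $T$ loses probability at most $1/(8K)$. Since $g(x)/4\ge1/(4K)$, such a $W$ is good for $x$. ∎

### 5.5. The Proof of Theorem 2.4

By scaling, assume $\|f\|_2=1$. It suffices to treat $\varepsilon>0$, since the case $\varepsilon=0$ follows by a limit. Write $\Lambda=\Lambda(f)$ and $L=\Gamma^d$. Partition the cube into the sets
$$X_j=\{L^{2j}\le\omega<L^{2j+2}\},\qquad j\ge0.$$
Put $w_0=1$, and $w_j=L^{-2j}\omega$ for $j\ge1$. Then $1_{X_j}\le w_j^2$. By Lemma 5.4,
$$e_j:=\mathcal E(w_j)\le\min\{L^{1-4j},\,\Gamma^{1-4j}\}\qquad\text{for all }j\ge0. \tag{5.4}$$

Let $K_j=L^{j+1}$ and $\delta_j=70\cdot2^{j+10}\,\Gamma^{2j+2}\,\varepsilon^{2/d}$. We claim that
$$Q(S\cap X_j)\le Cd^2\sqrt{\delta_j}\,e_j+C^dK_j^2\Lambda\,e_j+2^{-j-2}Q(S). \tag{5.5}$$

Fix $j$ and write $K=K_j$ and $\delta=\delta_j$. If $\delta>1/2$, the claim follows from $Q(X_j)\le e_j$.

Otherwise, let $W$ be $\delta$-random and let $T$ be given by Lemma 5.5. Take $x,W,T$ independent and put $B=W\cup T$. Lemma 5.5 gives
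$$\tfrac12\,Q(S\cap X_j)\le\Pr\big[x\in S\cap X_j,\ W\text{ is good for }x\big]\le q_1+8K(q_2+q_3),$$
where
$$\begin{aligned}
q_1&=\Pr\big[x\in (S\cap X_j)\setminus(\mathcal L_W\cap\mathcal D_W)\big],\\
q_2&=\Pr\big[x\in X_j\cap\mathcal L_W,\ \mathsf{Av}_B(f^2)(x)>2\varepsilon^2\big],\\
q_3&=\Pr\big[x\in\mathcal D_W,\ \mathsf{Av}_B(f^2)(x)\le2\varepsilon^2,\ Z_B(x)\ge1/(4K)\big].
\end{aligned}$$
To see the second inequality, suppose $x\in X_j\cap\mathcal L_W\cap\mathcal D_W$ and $W$ is good for $x$. Then $Z_B(x)\ge1/(4K)$ with probability at least $1/(8K)$ over $T$. When this happens, the event in $q_2$ or the event in $q_3$ occurs.

*Bounding $q_1$.* Lemma 5.2 with weight $w_j$ gives $q_1\le Cd^2\sqrt\delta\,e_j$.

*Bounding $q_2$.* The value $\mathsf{Av}_B(f^2)(x)$ is the mean of $\mathsf{Av}_W(f^2)(x^V)$ over $V\subseteq T$. So on the event in $q_2$, a uniform subset $V$ of $T$ satisfies $x^V\notin\mathcal L_W$ with probability at least $2^{-d}$. Condition on $W$ and apply Lemma 5.1 to $\mathcal L_W$, $w_j$ and $V$. This gives
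$$q_2\le2^d\cdot Cd\cdot35^{3d/2}\cdot8K\Lambda\,e_j\le C^dK\Lambda\,e_j.$$

*Bounding $q_3$.* Fix $W$ and $T$. If $h$ is the restriction of $f$ to a $B$-subcube, then on that subcube
$$\mathsf{Av}_BZ_B=\sum_{U\subseteq B}(1+34/\delta)^{|U|}\hat h(U)^2\le(35/\delta)^d\,\mathsf{Av}_B(f^2).$$
Since $Z_B\ge0$ and $|B\setminus W|\le d$,
$$\mathsf{Av}_WZ_B\le2^d\,\mathsf{Av}_BZ_B\le(70/\delta)^d\,\mathsf{Av}_B(f^2).$$
The set $\mathcal D_W\cap\{\mathsf{Av}_B(f^2)\le2\varepsilon^2\}$ is a union of $W$-subcubes, of total mass at most $2Q(S)$. Markov's inequality on each of these subcubes gives
$$q_3\le16K(70/\delta)^d\varepsilon^2\,Q(S).$$
By the choice of $\delta$,
$$16Kq_3\le256\cdot2^{-d(j+10)}Q(S)\le2^{-j-2}Q(S).$$
These three bounds prove (5.5).

Finally, sum (5.5) over $j$. By (5.4),
$$\sum_j\sqrt{\delta_j}\,e_j\le C\varepsilon^{1/d}\sum_j2^{j/2}\Gamma^{2-3j}\le C\varepsilon^{1/d},\qquad \sum_jK_j^2e_j\le\sum_jL^{3-2j}\le2\Gamma^{3d}.$$
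Therefore $Q(S)\le Cd^2\varepsilon^{1/d}+C^d\Lambda+\frac12Q(S)$, which proves the theorem. ∎

### 5.6. The Proof of Theorem 2.5

Assume $\|f\|_2=1$. Take $C_1=8C_0$ and $\varepsilon=\big(\alpha/(4C_0d^2)\big)^d$. Each term in Theorem 2.4 is then at most $\alpha/4$. Hence
$$P(|f|\le\varepsilon)\le\alpha^{-1}Q(|f|\le\varepsilon)\le1/2,$$
and so
$$\mathbb E_Pf^2\ge\varepsilon^2/2\ge\big(\alpha/(C_1d^2)\big)^{2d}.$$

For the last statement, note that $\|dQ_S/dQ\|_\infty=1/Q(S)$. Every $f$ in Definition 2.2 has $\|f\|_2\ge1$, and therefore
$$\Lambda(f)\le\sqrt\tau\;\mathrm I(f)/\|f\|_2^3\le d\sqrt\tau\le2^d\sqrt\tau.\qquad∎$$

## 6. Conclusion

For each fixed degree, the optimal transfer coefficient drops from infinity to $\Theta_d(\alpha^{-2d})$ as $\alpha/\sqrt\tau$ crosses a bounded window. Three questions remain open.

1. The critical value of $\alpha/\sqrt\tau$ lies between $2^{d/2}/16$ and $C^d$, and our constant $C$ is large. Is the truth $2^{d/2}$ up to a factor polynomial in $d$?
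2. Above the threshold, the factor in front of $\alpha^{-2d}$ lies between $(d/4e)^d$ and $(Cd)^{4d}$. What is the right exponent?
3. Does Theorem 2.4 extend to multilinear polynomials in independent standardized variables with bounded third moments? For centered linear functions it does, by the Berry–Esseen theorem.
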